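\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\uL}{\underline{L}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\title{Near-Optimal Defense Against Targeted Attacks in Clustered Federated Learning Through a Single Robustness Criterion}
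\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Malicious agents in federated learning can ruin the predictions of benign agents on a chosen class, subpopulation or input while leaving the average accuracy intact. In this paper, we determine how much of this damage can be prevented. We consider $N$ agents with $n$ samples each, which form $K$ unknown clusters, none of them much smaller than average. Up to $b$ agents are malicious and know all data as well as the test point. For every model class of Natarajan dimension $d$ (the VC dimension in the binary case), we prove that the minimax excess risk equals
\[
\min\bigg\{1,\ \sqrt{\frac dn},\ \sqrt{\frac{\log K}{n}}+\sqrt{\frac{\eta d}{n}}+\Big(\frac{\eta^2d}{n}\Big)^{1/4}\bigg\},\qquad \eta=\min\Big\{1,\frac{Kb}{N}\Big\},
\]
up to one logarithmic factor. To our knowledge, this rate was known only for one cluster and one sample per agent. It is attained by combining Gibbs weights with one robustness criterion that does not depend on the type of attack. The criterion can be wrapped around any training method that is stable under the change of a single sample, and its analysis rests on a hypercontractive inequality for mini-batch averaging. For a single cluster of many agents, we also show that the dimension disappears from the rate when attacks target whole classes, as label flipping does.
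\end{abstract}

\tableofcontents

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} lets agents with small datasets train models together, and it exposes each of them to the misbehavior of the others. The most troublesome attacks are targeted. Label flipping~\cite{tolpegin} aims at one class, subpopulation and edge-case attacks~\cite{jagielski,wang} aim at a small part of the input space, and instance-targeted poisoning~\cite{gao} aims at a single test point. Such attacks barely move the average loss. In the experiments of Garc\'ia Trillos, Akash, Li, Riedl and Zhu~\cite{source}, the FedCBO algorithm~\cite{fedcbo} under label flipping stays within $0.2$ percentage points of an attack-free benchmark in overall accuracy. On the attacked class it reaches $40\%$, against $64\%$ for the benchmark.

As a remedy, \cite{source} proposes a bi-level formulation in which a robustness criterion $G$ selects among the models with small loss $L$. It is proved there that consensus-based bi-level optimization (CB\textsuperscript{2}O)~\cite{cb2o} solves this problem in mean-field law despite malicious agents. The guarantee presumes infinitely many agents in one cluster, exact access to $L$ and $G$, and a criterion $G$ designed for the attack at hand. Agents with distinct empirical losses are left for future work. Yet finite data is what lets attackers hide, since a poisoned dataset can pass for an unlucky one. This is the regime we study.

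\paragraph{Decentralized Clustered Federated Learning with Finite Data.}
Let $\Theta$ be a class of models $\theta:\CX\to[C]$ for a classification problem with $C\ge2$ classes. The $N$ agents are partitioned into unknown clusters $S_k$. Agent $j$ belongs to cluster $k(j)$ and holds a dataset $Z_j$ of $n$ samples from an unknown distribution $\CD_{k(j)}$ on $\CX\times[C]$. We write
\[
L_k(\theta):=\mathbb{P}_{(x,y)\sim\CD_k}\big(\theta(x)\neq y\big),\qquad \uL_k:=\inf_{\theta\in\Theta}L_k(\theta).
\]
A \emph{protocol} $P$ provides agent $j$, given the datasets $Z=(Z_1,\dots,Z_N)$ and an input $x$, with a probability vector $P_j(Z,x)\in\mathbb{R}^C$ from which the predicted label is drawn. This covers any number of communication rounds and any internal randomization. The protocol may depend on $\Theta$ and on the parameters $N,n,K,b$.

\paragraph{Targeted Attacks.}
Let $\CA_j(Z)$ contain all collections $\tZ$ obtained by replacing at most $b$ datasets other than $Z_j$ by arbitrary datasets of size $n$. The \emph{targeted excess risk} of $P$ is
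\begin{equation}\label{eq:risk}
\CR(P):=\sup\ \frac1N\sum_{j=1}^N\bigg(\E\sup_{\tZ\in\CA_j(Z)}\big[1-P_j(\tZ,x)_y\big]-\uL_{k(j)}\bigg).
\end{equation}
The expectation is over $Z$ and an independent test point $(x,y)\sim\CD_{k(j)}$. The outer supremum is over all admissible partitions and distributions. As in the experiments of \cite{source}, performance is averaged over the agents.

The attack in \eqref{eq:risk} is chosen after the victim, the data and the test point are known. Hence one may split $\CX\times[C]$ into classes or subpopulations in any way and mount a separate attack on each part. The resulting losses, added up over the parts and averaged over the agents, still exceed the optimum by at most $\CR(P)$. This leads to the question:
\begin{center}
\emph{``Can one defense withstand all targeted attacks at once,\\ and what is the smallest excess risk that any defense can achieve?''}
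\end{center}

\subsection{Contributions}
We answer both parts. Theorem~\ref{thm:main} determines $\inf_P\CR(P)$ up to one logarithmic factor, for every model class of finite dimension and for finitely many agents. It needs neither convexity, nor realizability, nor separation of the clusters. The rate contains the term $(\eta^2d/n)^{1/4}$, and it shows that collaboration pays off only in a window of local sample sizes, roughly $\eta d\ll n\ll d/\eta^2$.

The main step is a general reduction, Theorem~\ref{thm:wrap}. Suppose a training method uses $M$ agents, and its predictions move by at most $\gamma$ when one \emph{sample} is changed. We construct an explicit criterion $G$ under which an arbitrarily misbehaving \emph{agent} has influence of order $\gamma+\sqrt{K/M}$, however many samples it controls. The matching lower bound holds even if the malicious agents are drawn at random before any data exist. Finally, Theorem~\ref{thm:class} shows what is gained by tailoring the defense to label flipping: the excess risk becomes independent of $d$.

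These results concern statistical limits. We do not claim that the optimal protocol is computationally efficient or private, and we do not analyze the FedCB\textsuperscript{2}O algorithm of \cite{source} itself.

\subsection{Related Works}
\paragraph{Targeted Poisoning.}
For $K=n=1$, the risk \eqref{eq:risk} is essentially that of instance-targeted poisoning~\cite{gao}. For binary labels, Hanneke et al.~\cite{hanneke} found the rate $\eta d$ in the realizable case and showed that deterministic predictions fail in the agnostic case. Chornomaz, Koren, Moran and Waknine~\cite{chornomaz} proved that the agnostic rate is $\sqrt{\eta d}$ up to logarithms. This is the result closest to ours. We use their hard instance of $d$ coins with random biases, with a different argument that handles whole datasets and every $b\ge1$. Our base method adapts the stable learner of Dagan and Feldman~\cite{dagan}, which runs the exponential mechanism~\cite{mcsherry} over a random net, to the clustering objective of \cite{ghosh,mansour}.

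\paragraph{Defenses in Federated Learning.}
For untargeted attacks on one large cluster, the optimal excess risk is $\eta/\sqrt n$ up to a logarithm~\cite{qiao,jain}; see also \cite{yin,konstantinov}. Certified defenses against targeted attacks use ensembles~\cite{cao,levine} or differential privacy~\cite{xie}. For $K=1$, balancing the error terms of an ensemble of empirical risk minimizers gives $(\eta d/n)^{1/3}+\eta$. Doing so for the clipped exponential mechanism of Ghazi et al.~\cite{ghazi} gives $\sqrt{\eta d}\,n^{-1/4}$, up to logarithms. At $n=d$ these are $\eta^{1/3}$ and $\eta^{1/2}d^{1/4}$, whereas the optimum is $\eta^{1/2}$. The finite-particle theory~\cite{chao} for a smoothed version of CB\textsuperscript{2}O concerns optimization of given objectives, not statistical risk.

\paragraph{Stability Under Deletions.}
Testing stability under the deletion of agents follows the resilience principle of \cite{steinhardt} and the conversion of sample-level into user-level privacy in \cite{ghazi}. That conversion multiplies the stability parameter by about $\sqrt n$, which is too much for our purpose. Our penalized comparison is in the spirit of Goldenshluger and Lepski~\cite{lepski}. Lemma~\ref{lem:bag} is the bagging inequality of Soloff, Barber and Willett~\cite{soloff}. Proposition~\ref{prop:hyper} is an elementary relative of global hypercontractivity~\cite{keevash,keller}, proved by the classical tensorization argument.

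\subsection{Organization}
Section~\ref{sec:main} states the main result. Sections~\ref{sec:hyper}\,--\,\ref{sec:base} construct the defense, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:class} treats label flipping, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $[N]:=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|Y\|_{L^q}:=(\E\|Y\|^q)^{1/q}$. The relation $\lesssim$ hides an absolute constant, and $\lesssim_C$ hides a constant depending only on $C$. The input space $\CX$ is countable, which only serves to avoid measurability questions. Throughout,
\[
w:=\frac bN,\qquad \eta:=\min\{1,Kw\},\qquad \Lambda:=\log\frac{Cn}{w},\qquad \eps_0:=\sqrt{\frac{\eta d}{n}}+\Big(\frac{\eta^2d}{n}\Big)^{1/4}.
\]

\section{Optimal Robustness Against Targeted Attacks}\label{sec:main}

The Natarajan dimension of $\Theta$ is the largest $d$ for which there are inputs $x_1,\dots,x_d$ and labels $y_\nu^+\ne y_\nu^-$ such that $\Theta$ realizes all $2^d$ assignments $x_\nu\mapsto y_\nu^\pm$.

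\begin{assumption}\label{asm}
The model class and the agents satisfy the following.
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item The class $\Theta$ has Natarajan dimension $d$ with $1\le d<\infty$.
\item There are at most $K$ clusters, each with at least $N/(2K)$ agents. Moreover, $N\ge4K$ and $1\le b<N$.
\item The datasets $Z_j\sim\CD_{k(j)}^{\,n}$ are independent. The distributions $\CD_k$ are arbitrary.
\end{enumerate}
\end{assumption}

\begin{theorem}[Minimax risk under targeted attacks]\label{thm:main}
Let Assumption~\ref{asm} hold and set
\[
\eps^*:=\min\bigg\{1,\ \sqrt{\frac dn},\ \sqrt{\frac{\log K}{n}}+\sqrt{\frac{\eta d}{n}}+\Big(\frac{\eta^2d}{n}\Big)^{1/4}\bigg\}.
\]
Then
\[
\eps^*\ \lesssim\ \inf_P\CR(P)\ \lesssim\ \Lambda\,\eps^*.
\]
\end{theorem}

The term $\sqrt{d/n}$ is what an agent achieves alone. The term $\sqrt{\log K/n}$ is the cost of not knowing one's cluster, and $\eps_0$ is the cost of the attack. Since $b\ge1$, the latter dominates the error $\sqrt{Kd/(Nn)}$ of pooling a cluster's data. It does not decrease as $N\to\infty$ with $w$ fixed. Thus the arbitrary accuracy of the mean-field theorem in \cite{source} has no counterpart when agents only have $n$ samples.

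Suppose $\log K\ll\min\{n,d\}$ and ignore logarithms. Then nothing can be learned for $n\lesssim\eta d$, collaboration improves the rate for $\eta d\ll n\ll d/\eta^2$, and training alone is optimal for $n\gtrsim d/\eta^2$.

The proofs use the following classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=35pt]
\item\label{f:nat} $\Theta$ induces at most $(mC^2)^d$ labelings of $m\ge1$ inputs \cite[Lemma~29.4]{ssbd}.
\item\label{f:vc} The sets $\{(x,y):\theta(x)\ne y\}$ form a family of VC dimension $\lesssim d\log C$ \cite{bendavid}. For a family of VC dimension $V$ and $m$ i.i.d.\ samples, the expected largest gap between frequency and probability is $\lesssim\sqrt{V/m}$ \cite{blm}.
\item\label{f:net} If a family of sets has at most $\Pi$ traces on any $2\ell$ points and $\eps\ge8/\ell$, then $\ell$ i.i.d.\ points miss some member of measure greater than $\eps$ with probability at most $2\Pi\,2^{-\eps\ell/2}$ \cite{blumer}.
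\item\label{f:max} Let each of $F_1,\dots,F_R$ be a function of at most $m$ independent variables that changes by at most $1$ when one variable is changed. Then $\E\max_r(F_r-\E F_r)\le\sqrt{m\log(R)/2}$ \cite{blm}.
\item\label{f:che} A hypergeometric variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ \cite{hoeffding}.
\end{enumerate}

\subsection{Hypercontractivity of Mini-Batch Averaging}\label{sec:hyper}

The defense will discard agents that have too much influence on the prediction. Discarding even a small share of benign agents would bias the prediction, so we need high moments of a benign agent's influence. The next result obtains them from the second moment.

\begin{proposition}[Hypercontractivity under bounded differences]\label{prop:hyper}
Let $\xi_1,\dots,\xi_m$ be independent and take values in countable sets. Let $g(\xi_1,\dots,\xi_m)$ be a bounded vector-valued function that changes by at most $\gamma>0$ in norm when one argument is changed. Let $q\ge2$, let $u\ge4q$ be an integer, and let $\xi_{i,1},\dots,\xi_{i,u}$ be copies of $\xi_i$, all independent. Then
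\[
Tg:=u^{-m}\sum_{\omega\in[u]^m}g(\xi_{1,\omega_1},\dots,\xi_{m,\omega_m})
\qquad\text{satisfies}\qquad
\|Tg\|_{L^q}\le\|g\|_{L^2}+\gamma .
\]
\end{proposition}

\begin{proof}
Call a positive function \emph{regular} if changing one argument changes it by a factor of at most $2$. The function $F:=\|g\|+\gamma$ is regular, $\|Tg\|\le TF$, and $\|F\|_{L^2}\le\|g\|_{L^2}+\gamma$. It therefore suffices to show $\|TF\|_{L^q}\le\|F\|_{L^2}$ for every regular $F$.

\textbf{One variable.}
Normalize $\E F=1$. Then $1/2\le F\le2$, so $v:=\operatorname{Var}F\le1$. Using $t\le e^{t-1}$, and $e^t\le1+t+t^2$ for $|t|\le1$, we get
\[
\E(TF)^q\le\big(\E e^{(q/u)(F-1)}\big)^u\le e^{q^2v/u}\le e^{qv/4}.
\]
Hence $\|TF\|_{L^q}\le e^{v/4}\le\sqrt{1+v}=\|F\|_{L^2}$.

\textbf{Induction.}
Let $\Xi$ collect the copies of the first $m-1$ variables. Let $H(\Xi,z)$ be the average of $F(\cdot,z)$ over these copies, which is regular as a function of $z$. We apply the one-variable case, Minkowski's integral inequality with $q\ge2$, and the induction hypothesis, in this order:
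\[
\|TF\|_{L^q}\le\big\|\,\|H\|_{L^2(z)}\big\|_{L^q(\Xi)}\le\big\|\,\|H\|_{L^q(\Xi)}\big\|_{L^2(z)}\le\|F\|_{L^2}.\qedhere
\]
\end{proof}

The second moment comes from the following inequality of \cite{soloff}, whose proof we include.

\begin{lemma}[Stability of bagging]\label{lem:bag}
Let $|J|\ge2M$, and assign a vector $f$ with $\|f\|\le1$ to each $M$-subset of $J$. For $J'\subset J$ let $V(J')$ be the average of $f$ over the $M$-subsets of $J'$. Then $\sum_{i\in J}\|V(J\setminus i)-V(J)\|^2\le2$.
\end{lemma}

\begin{proof}
Draw an $M$-subset $J'$ uniformly. Put $p:=M/|J|\le1/2$ and $\chi_i:=p-\mathbf{1}_{i\in J'}$. Then $V(J\setminus i)-V(J)=\E[\chi_if]/(1-p)$. The $\chi_i$ are centered, with variances $p(1-p)$ and covariances $-p(1-p)/(|J|-1)$. Their covariance matrix thus has norm at most $2p(1-p)$. Applying this to each coordinate of $f$ gives $\sum_i\|\E\chi_if\|^2\le2p(1-p)$, and the claim follows.
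\end{proof}

\subsection{Control of Attacks by a Single Robustness Criterion}\label{sec:wrap}

Set $q:=\lceil2\log_2(1/w)\rceil$ and $u:=4q$, so that $2^{-q}\le w^2$. Let $M$ be an even integer with
\begin{equation}\label{eq:M}
32Kq\le M\le\frac1{60w},
\end{equation}
and let $s\ge1$ satisfy $us\le n$. Each agent arranges its first $us$ samples in $s$ columns of $u$ entries. A \emph{mini-batch} consists of one entry from each column.

A \emph{base method} $f$ maps $M$ mini-batches and an input $x$ to a probability vector, and it is symmetric in the $M$ mini-batches. It is \emph{$\gamma$-stable} if replacing one sample changes the output by at most $\gamma>0$ in norm, for every $x$. A \emph{run} is an evaluation of $f$ on one mini-batch from each of $M$ distinct agents. Fix $x$. For $J\subset[N]$ let $U(J)$ be the average over all runs whose agents lie in $J$. Thus $U([N])$ is the prediction of the attack-free ensemble.

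We allow stronger attacks here than in \eqref{eq:risk}. Knowing $x$ and all data, the attacker picks $B\subset[N]$ with $|B|\le b$. It then replaces the output of every run involving an agent of $B$ by an arbitrary probability vector. This includes data poisoning and model poisoning. We write $\tU(J)$ for the resulting averages, so $\tU(J)=U(J)$ whenever $J\cap B=\emptyset$.

Define
\[
\delta:=2\sqrt{K/M}+2\gamma,\qquad\pen(0):=0,\qquad\pen(t):=16^t\delta\quad\text{for }t\ge1.
\]
A \emph{committee} is a set $A$ of $4M$ agents. For $I\subset A$ with $|I|\le q$, the robustness criterion is
\begin{equation}\label{eq:G}
G(I):=\pen(|I|)+\max_{I'\subset A,\ |I'|\le q}\Big(\big\|\tU\big(A\setminus(I\cup I')\big)-\tU(A\setminus I)\big\|-\pen(|I'|)\Big).
\end{equation}
It is small if $I$ is small and, once $I$ is removed, no small coalition has much influence on the prediction at $x$. Let $I_A$ be a minimizer of $G$. The defended prediction is
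\begin{equation}\label{eq:phat}
\widehat p:=\E_A\,\tU(A\setminus I_A),
\end{equation}
where $\E_A$ denotes the average over all committees.

\begin{theorem}[From one sample to one agent]\label{thm:wrap}
Let A2, A3 and \eqref{eq:M} hold, and let $f$ be $\gamma$-stable. Then, for every input $x$,
\[
\E\sup_{\text{attacks}}\big\|\widehat p-U([N])\big\|\ \lesssim\ wM\Big(\sqrt{K/M}+\gamma\Big).
\]
\end{theorem}

A share of order $wM$ of the runs is corrupted, and this is the order by which a plain ensemble can be moved. The criterion \eqref{eq:G} gains the factor $\sqrt{K/M}+\gamma$. The input $x$ need not come from any $\CD_k$, so the bound also applies to an input carrying a backdoor trigger.

\begin{proof}
For a committee $A$ and $I\subset A$, let $\dev(I):=\|U(A\setminus I)-U(A)\|$. Call $A$ \emph{good} if
\begin{equation}\label{eq:good}
\dev(I)\le4^{|I|}\delta/2\qquad\text{for all }I\subset A\text{ with }|I|\le2q.
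\end{equation}
This property depends on the clean data but not on the attack.

\textbf{Influence of benign agents.}
By \ref{f:che}, a uniform committee has at least $M/K$ members in every cluster, except with probability $Ke^{-M/(4K)}\le Kw^2\le w$. Fix such a committee $A$. Let $J$ arise from $A$ by deleting fewer than $2q$ agents, and let $i\in J$. By \eqref{eq:M}, $|J|\ge2M$ and $J$ has at least $M/(2K)$ members in every cluster.

Give each agent $i'\in J$ a single mini-batch $X_{i'}\sim\CD_{k(i')}^{\,s}$, independently, and define $V$ from the corresponding runs as in Lemma~\ref{lem:bag}. Put $g:=V(J\setminus i)-V(J)$. Agents of one cluster are exchangeable, so at least $M/(2K)$ terms of the sum in Lemma~\ref{lem:bag} have expectation $\E\|g\|^2$. Hence $\E\|g\|^2\le4K/M$.

As a function of the $s|J|$ samples, $g$ has differences bounded by $2\gamma$. Averaging over all mini-batches is the operator $T$, that is, $Tg=U(J\setminus i)-U(J)$. Proposition~\ref{prop:hyper} yields
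\[
\|U(J\setminus i)-U(J)\|_{L^q}\le\delta .
\]
Deleting agents one at a time gives $\|\dev(I)\|_{L^q}\le t\delta$ for $|I|=t\le2q$. Since $4^t/2\ge t2^t$, Markov's inequality shows that a given nonempty $I$ violates \eqref{eq:good} with probability at most $2^{-qt}$. The sum over $I$ is at most $(1+2^{-q})^{4M}-1\le8Mw^2\le w$. Altogether, over the data and a uniform committee,
\begin{equation}\label{eq:bad}
\mathbb{P}(A\text{ is not good})\le2w.
\end{equation}

\textbf{Influence of malicious agents.}
Let $A$ be good, fix any attack, and put $B':=A\cap B$ and $t:=|B'|$. We claim that
\begin{equation}\label{eq:claim}
\|\tU(A\setminus I_A)-U(A)\|\le4\pen(t).
\end{equation}
If $t=0$, then $G(\emptyset)=0$ by \eqref{eq:good}, while $G(I)\ge\pen(|I|)>0$ for $I\neq\emptyset$. So $I_A=\emptyset$ and the left side vanishes. If $t>q$, then $\pen(t)\ge2\cdot16^q/\sqrt M\ge\sqrt2$, which bounds the distance between any two probability vectors.

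Now let $1\le t\le q$. From \eqref{eq:good} and $2\cdot4^{|I|+t}\le16^{|I|}+16^t$ we obtain
\begin{equation}\label{eq:split}
\dev(I\cup B')\le\pen(|I|)+\tfrac12\pen(t)\qquad\text{for all }I\subset A\text{ with }|I|\le q,
\end{equation}
including $I=\emptyset$. All averages in $G(B')$ are free of malicious agents. Therefore
\[
G(B')\le\pen(t)+\max_{I'}\big(\dev(I'\cup B')+\dev(B')-\pen(|I'|)\big)\le2\pen(t).
\]
It follows that $G(I_A)\le2\pen(t)$. Choosing $I'=B'$ in the definition of $G(I_A)$ gives
\[
\big\|U\big(A\setminus(I_A\cup B')\big)-\tU(A\setminus I_A)\big\|\le3\pen(t)-\pen(|I_A|).
\]
Adding \eqref{eq:split} with $I=I_A$ proves \eqref{eq:claim}.

\textbf{Average over committees.}
For every $B$ with $|B|\le b$,
\[
\E_A16^{|A\cap B|}=\sum_{J\subset B}15^{|J|}\,\mathbb{P}_A(J\subset A)\le\Big(1+\frac{60M}{N}\Big)^b\le1+120wM,
\]
where we used $60wM\le1$. As $\pen(t)\le\frac{16}{15}\delta(16^t-1)$, we get $\E_A\pen(|A\cap B|)\le128\,\delta wM$. Since $\E_AU(A)=U([N])$, every attack satisfies
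\[
\|\widehat p-U([N])\|\le512\,\delta wM+\sqrt2\,\mathbb{P}_A(A\text{ is not good}).
\]
The right side does not depend on the attack. Taking expectations and using \eqref{eq:bad} and $\delta M\ge1$ finishes the proof.
\end{proof}

\subsection{A Stable Gibbs Method for Clustered Learning}\label{sec:base}

We need a base method that is stable, accurate and unaware of the clusters. As in consensus-based optimization, it uses Gibbs weights with an inverse temperature $\alpha\in(0,1]$. It averages predictions instead of parameters. Let $\err(\theta;X)$ be the number of mistakes of $\theta$ on a sample $X$.

\begin{algorithm}[ht]
\caption{Base method $f_j$ of agent $j$}\label{alg:base}
\textbf{Input:} $M$ mini-batches of size $s$, a validation sample $W_j$ of agent $j$, and an input $x$.
\begin{enumerate}[itemsep=1pt]
\item Put the mini-batches in a uniformly random order $X_1,\dots,X_M$.
\item Keep each input of $X_1,\dots,X_{M/2}$ independently with probability $\alpha$. Let $\Theta'$ contain one model, chosen by a fixed rule, for each labeling that $\Theta$ induces on the kept inputs.
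\item Draw a list $\bm\theta=(\theta^1,\dots,\theta^K)\in(\Theta')^K$ with probability proportional to $e^{-\alpha\CL(\bm\theta)}$, where $\CL(\bm\theta):=\sum_{i>M/2}\min_{r\in[K]}\err(\theta^r;X_i)$.
\item Select the first $r$ that minimizes $\err(\theta^r;W_j)$.
\end{enumerate}
\textbf{Output:} the law of $\theta^r(x)$ under the randomness of steps 1--3.
\end{algorithm}

\begin{proposition}[Stability and accuracy of the base method]\label{prop:base}
Let A1, A2 and \eqref{eq:M} hold, and let $1\le s\le n$. Suppose $\rho:=Kd\Lambda/(Ms)\le1$ and set $\alpha:=\sqrt\rho$. Then $f_j$ is $3\sqrt\rho$-stable for every $W_j$.

Moreover, let each agent $j$ hold one mini-batch and a sample $W_j$, all independent and with law $\CD_{k(j)}^{\,s}$. Let $V_j(x)$ be the average of $f_j$ over all $M$-subsets of $[N]$. Then, with independent test points $(x,y)\sim\CD_{k(j)}$,
\[
\frac1N\sum_{j=1}^N\Big(\E\big[1-V_j(x)_y\big]-\uL_{k(j)}\Big)\lesssim\sqrt\rho+\sqrt{\frac{\log K}{s}}+w.
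\]
\end{proposition}

\begin{proof}
\textbf{Stability.}
Fix the order and replace one sample. If it lies in the first half, it matters only when it is kept, which has probability $\alpha$. If it lies in the second half, $\CL$ changes by at most $1$, so every Gibbs probability changes by a factor of at most $e^{2\alpha}$. The output thus changes by at most $2\alpha$ in total variation, and by at most $2\sqrt2\alpha\le3\alpha$ in norm.

\textbf{Choice of the agents.}
The vector $V_j(x)$ is the law of the prediction when the method runs on a uniformly random ordered $M$-tuple of distinct agents. By \ref{f:che}, each half of the tuple contains at least $M|S_k|/(4N)\ge M/(8K)$ agents of every cluster $k$, except with probability $2Ke^{-M/(32K)}\le2Kw^2\le w$. The exceptional event contributes at most $w$. We condition on a tuple outside it and write $k_i$ for the cluster of its $i$-th agent.

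\textbf{Quality of $\Theta'$.}
We may assume that $\uL_k$ is attained at some $\theta_k^*$, since otherwise near-minimizers can be used. Let $\theta_k^\circ\in\Theta'$ agree with $\theta_k^*$ on the kept inputs. The number $\ell$ of kept inputs from cluster $k$ is binomial with mean at least $\alpha Ms/(8K)$, so $\E(\ell+1)^{-1}\le8K/(\alpha Ms)$. Given $\ell$, these inputs are i.i.d.

By \ref{f:nat}, $\Theta$ induces at most $e^{2d\Lambda}$ labelings of $Ms$ inputs, and $2\ell\le Ms$. We apply \ref{f:net} to the sets $\{\theta\ne\theta_k^*\}$ and integrate the tail bound. Given $\ell$, the expected $\CD_k$-measure of $\{\theta_k^\circ\ne\theta_k^*\}$ is then $\lesssim d\Lambda/(\ell+1)$. Consequently,
\begin{equation}\label{eq:net}
\E L_k(\theta_k^\circ)-\uL_k\lesssim\rho/\alpha=\sqrt\rho.
\end{equation}

\textbf{Quality of the list.}
Condition also on $\Theta'$, which is independent of the second half. That half has $m:=Ms/2$ samples, and the number of lists is at most $e^{2Kd\Lambda}=e^{4\rho m}$. For a fixed list let $\overline\CL(\bm\theta):=\E\CL(\bm\theta)$. Let $\bm\theta^\circ$ be a list containing all $\theta_k^\circ$, and let $\widehat{\bm\theta}$ be the list drawn in step~3.

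The mean energy of a Gibbs distribution exceeds the minimal energy by at most its entropy divided by $\alpha$, here at most $4\rho m/\alpha$. By \ref{f:max}, $\E\max_{\bm\theta}(\overline\CL-\CL)\le m\sqrt{2\rho}$. Thus
\[
\E\,\overline\CL(\widehat{\bm\theta})\le\overline\CL(\bm\theta^\circ)+6m\sqrt\rho\le s\sum_{i>M/2}L_{k_i}(\theta_{k_i}^\circ)+6m\sqrt\rho.
\]
On the other hand, \ref{f:max} applied to each mini-batch shows that every list satisfies
\[
\overline\CL(\bm\theta)\ge s\sum_{i>M/2}\min_rL_{k_i}(\theta^r)-m\sqrt{\frac{\log K}{2s}}.
\]
Put $e_k:=\min_rL_k(\widehat\theta^r)-\uL_k\ge0$. The share of each cluster in the second half is at least half its share in $[N]$. Combining the last two displays with \eqref{eq:net} gives
\[
\sum_k\frac{|S_k|}{N}\E e_k\le\frac4M\sum_{i>M/2}\E e_{k_i}\lesssim\sqrt\rho+\sqrt{\frac{\log K}{s}}.
\]

\textbf{Validation.}
The sample $W_j$ is independent of the list. By \ref{f:max}, the model selected in step~4 has expected excess risk at most $\E e_{k(j)}+\sqrt{\log K/(2s)}$. Averaging over $j$ completes the proof.
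\end{proof}

\subsection{Unavoidable Damage}\label{sec:lower}

Let $x_\nu$ and $y_\nu^\pm$ be as in the definition of the Natarajan dimension. For $\bm\mu\in[-\frac12,\frac12]^d$, let $\CD_{\bm\mu}$ draw $x_\nu$ uniformly and label it $y_\nu^\pm$ with probability $(1\pm\mu_\nu)/2$. The smallest possible error at $x_\nu$ is $(1-|\mu_\nu|)/2$, and one model in $\Theta$ attains it at all $x_\nu$ simultaneously. Hence every agent and every input contributes a nonnegative amount to \eqref{eq:risk}.

One dataset depends only weakly on one parameter:
\begin{equation}\label{eq:tau}
\tfrac12\big\|\partial_{\mu_\nu}\CD_{\bm\mu}^{\,n}\big\|_1\le\tau:=\min\big\{n/d,\ \sqrt{n/d}\big\}.
\end{equation}
The first bound follows from the product rule and $\|\partial_{\mu_\nu}\CD_{\bm\mu}\|_1=1/d$. The second follows from the Cauchy--Schwarz inequality, since the Fisher information is $n/(d(1-\mu_\nu^2))\le4n/(3d)$.

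\begin{proposition}[Cost of the attack]\label{prop:low1}
Under Assumption~\ref{asm}, every protocol satisfies $\CR(P)\gtrsim\min\{1,\sqrt{d/n},\eps_0\}$.
\end{proposition}

\begin{proof}
\textbf{Preliminaries.}
Let $a:=\frac14\min\{1,\sqrt{d/n},\sqrt{\eta/\tau}\}$. Since $\eta/\tau\ge\eps_0^2/4$, it suffices to show $\CR(P)\gtrsim a$. Take $K$ clusters of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Give each a distribution $\CD_{\bm\mu}$, with all parameters independent and uniform on $[-a,a]$.

Fix a victim $j$ with cluster $S$ and a test input $x_\nu$. Condition on all parameters except the parameter $\mu:=\mu_\nu$ of $S$. Let $p(Z):=P_j(Z,x_\nu)_{y_\nu^+}$. Put $N_0:=|S|-1$ and $b_0:=\min\{b,N_0\}$, so that $N_0/b_0\le1/\eta$. Draw malicious agents $i_1,\dots,i_{b_0}$ from $S\setminus j$ uniformly without replacement, independently of the data.

\textbf{Interpolation between two attacks.}
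Taking suprema and infima over the indicated datasets, define
\[
\varphi_t:=\sup_{Z_{i_1},\dots,Z_{i_t}}\ \inf_{Z_{i_{t+1}},\dots,Z_{i_{b_0}}}p\quad(0\le t\le b_0),\qquad
\psi_t:=\sup_{Z_{i_1},\dots,Z_{i_{t-1}}}\ \inf_{Z_{i_{t+1}},\dots,Z_{i_{b_0}}}p\quad(1\le t\le b_0).
\]
Whatever the value of $Z_{i_t}$, we have $\varphi_{t-1}\le\psi_t\le\varphi_t$, and both bounds are independent of that value. Writing $\osc_i$ for the oscillation in $Z_i$, we obtain $\osc_{i_t}\psi_t\le\varphi_t-\varphi_{t-1}$.

The function $\psi_t$ is determined by the malicious indices other than $i_t$, and it does not depend on their datasets. Given these indices, $i_t$ is uniform among the at most $N_0$ remaining agents of $S\setminus j$. The signed measure in \eqref{eq:tau} has total mass zero, so the product rule gives
\[
|\partial_\mu\E\psi_t|\le\tau\sum_{i\in S}\E\osc_i\psi_t\le\tau+\tau N_0\,\E(\varphi_t-\varphi_{t-1}).
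\]
The first term on the right accounts for the victim's own data. Put $p_-(\mu):=\E\varphi_0$, $p_+(\mu):=\E\varphi_{b_0}$ and $g(\mu):=b_0^{-1}\sum_t\E\psi_t$. Summing over $t$ yields
\begin{equation}\label{eq:slope}
p_-\le g\le p_+\qquad\text{and}\qquad|g'|\le\tau+\frac\tau\eta(p_+-p_-).
\end{equation}

\textbf{Accuracy forces a slope.}
The attackers minimize $p$ if the test label is $y_\nu^+$ and maximize it otherwise. The excess risk at $x_\nu$ is therefore at least
\[
e(\mu):=\frac{1+\mu}2(1-p_-)+\frac{1-\mu}2p_+-\frac{1-|\mu|}2
=\frac{1-|\mu|}2(p_+-p_-)+\begin{cases}\mu(1-p_-),&\mu\ge0,\\ |\mu|\,p_+,&\mu<0.\end{cases}
\]
In particular $p_+-p_-\le4e$. Let $\bar e$ be the mean of $e$ over $[-a,a]$. For $\mu\in[a/2,a]$, \eqref{eq:slope} implies
\[
1=\big(1-g(\mu)\big)+g(-\mu)+\int_{-\mu}^\mu g'\le\frac2a\big(e(\mu)+e(-\mu)\big)+2a\tau+\frac{8a\tau}{\eta}\bar e.
\]
Averaging over $\mu\in[a/2,a]$ gives $1\le8\bar e/a+2a\tau+8a\tau\bar e/\eta$. By the choice of $a$ we have $2a\tau\le1/2$ and $a\tau/\eta\le1/(16a)$. Hence $\bar e\ge a/17$. It remains to average over the other parameters, over $\nu$ and over $j$.
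\end{proof}

\begin{remark}[Label flipping is a worst-case attack]
If $n\ge3d\log(2N)$, the attackers only need to flip labels at $x_\nu$. Indeed, condition on all training inputs, whose law does not depend on $\mu$. By Chernoff's bound, with probability at least $1/2$ no dataset has more than $2n/d$ copies of $x_\nu$. On this event, \eqref{eq:tau} holds for the labels of these copies with $\tau=\sqrt{2n/d}$. The proof then applies with suprema, infima and oscillations taken over these labels only, and with $a=\frac14\min\{1/\tau,\sqrt{\eta/\tau}\}$.
\end{remark}

\begin{proposition}[Cost of unknown clusters]\label{prop:low2}
Under Assumption~\ref{asm}, every protocol satisfies $\CR(P)\gtrsim\min\{1,\sqrt{d/n},\sqrt{\log K/n}\}$.
\end{proposition}

\begin{proof}
We use Assouad's method and no attack. Assume $K\ge2$. Let $d':=\min\{d,\lfloor\log_2K\rfloor\}$ and $a:=\frac14\min\{1,\sqrt{d'/n}\}$. Use only $x_1,\dots,x_{d'}$, and create one cluster with distribution $\CD_{a\sigma}$ for each $\sigma\in\{\pm1\}^{d'}$. Put $\lceil N/(2K)\rceil$ agents into each cluster, which uses at most $3N/4$ agents. Assign the others independently and uniformly.

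For a randomly assigned agent, all other datasets are independent of its own $\sigma$ and its own data. Flipping $\sigma_\nu$ changes the law of its dataset by at most $2a\sqrt{n/d'}\le1/2$ in total variation, by \eqref{eq:tau}. With $p$ as before, its excess risk at $x_\nu$ is at least $a\,\E(1-p)$ if $\sigma_\nu=1$, and at least $a\,\E p$ otherwise. The mean of the two is at least $a/4$. Thus $\CR(P)\ge a/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Propositions~\ref{prop:low1} and~\ref{prop:low2}.

Every protocol has $\CR(P)\le1$. Empirical risk minimization on the agent's own data cannot be attacked and has $\CR(P)\lesssim\sqrt{\Lambda d/n}$ by \ref{f:vc}. So it remains to find a protocol with
\begin{equation}\label{eq:goal}
\CR(P)\lesssim\Lambda\big(\eps_0+\sqrt{\log K/n}\big).
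\end{equation}
Let $\kappa:=\min\{1,\sqrt{d/n}\}$. Note that $1\le q\lesssim\Lambda$ and
\begin{equation}\label{eq:kappa}
\eta\kappa\le\frac{\eta d}{\kappa n}\le\eps_0^2.
\end{equation}

\textbf{Choice of $M$ and $s$.}
If $\kappa/(60w)<32Kq$, then $\eta\gtrsim\kappa/\Lambda$. In that case $d/n\lesssim\Lambda\eps_0^2$ by \eqref{eq:kappa}, and training alone achieves \eqref{eq:goal}.

Otherwise $\eta=Kw$, and we let $M$ be the largest even integer not exceeding $\kappa/(60w)$. It satisfies \eqref{eq:M} and $M\ge\kappa/(120w)$. Let $s:=\max\{1,\lfloor n/(u+1)\rfloor\}$, so that $s\gtrsim n/\Lambda$. By \eqref{eq:kappa},
\begin{equation}\label{eq:par}
\rho=\frac{Kd\Lambda}{Ms}\lesssim\Lambda^2\eps_0^2\qquad\text{and}\qquad w\le w\sqrt{KM}\le\sqrt{\eta\kappa}\le\eps_0.
\end{equation}
If $\rho>1$, then \eqref{eq:goal} is trivial. Assume $\rho\le1$.

\textbf{Case $n>u$.}
Then $(u+1)s\le n$. Each agent $j$ forms mini-batches from its first $us$ samples and uses the next $s$ samples as $W_j$. It predicts with \eqref{eq:phat} for the base method $f_j$ of Algorithm~\ref{alg:base}. The sample $W_j$ cannot be attacked and is independent of all mini-batches. Theorem~\ref{thm:wrap} therefore applies conditionally on $W_j$ and the test point, with $\gamma=3\sqrt\rho$.

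Every fixed choice of mini-batches has the law assumed in Proposition~\ref{prop:base}. So $U([N])$ has the same expected loss as $V_j$, and we obtain
\[
\CR(P)\lesssim\Big(\sqrt\rho+\sqrt{\frac{\log K}s}+w\Big)+\Big(w\sqrt{KM}+wM\sqrt\rho\Big).
\]
With $wM\le1$ and \eqref{eq:par}, this is \eqref{eq:goal}.

\textbf{Case $n\le u$.}
Then $n\lesssim\Lambda$, so \eqref{eq:goal} is trivial for $K\ge2$. For $K=1$ no validation sample is needed. Each agent uses its first sample as its only mini-batch and predicts with $V_j$. A run with $t$ malicious agents contains $t$ altered samples and changes by at most $3t\sqrt\rho$. The mean of $t$ over the runs is at most $wM\le1$. Proposition~\ref{prop:base} and \eqref{eq:par} again give \eqref{eq:goal}.
\end{proof}

\section{Dimension-Free Robustness Against Label-Flipping Attacks}\label{sec:class}

In Theorem~\ref{thm:main} the target of the attack is unrestricted. Label flipping aims at a whole class, and \cite{source} counters it with a criterion built from class-wise losses. We now show that such specialization provably helps.

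\subsection{Class-Targeted Attacks}

Let $K=1$, so that $\eta=w$, and drop the cluster index. The attacker may use arbitrary datasets and a different attack for each class, but it does not see the test input:
\[
\CR^{\mathrm{cl}}(P):=\sup_{\CD}\frac1N\sum_{j=1}^N\bigg(\E_Z\sum_{c=1}^C\ \sup_{\tZ\in\CA_j(Z)}\E_{(x,y)\sim\CD}\Big[\mathbf{1}_{y=c}\big(1-P_j(\tZ,x)_c\big)\Big]-\uL\bigg).
\]

\begin{theorem}[Risk under class-targeted attacks]\label{thm:class}
Let Assumption~\ref{asm} hold with $K=1$ and $d\le b\le N/4$. Then
\[
\min\bigg\{\frac1{\sqrt n},\Big(\frac{\eta^2}{n}\Big)^{1/4}\bigg\}\ \lesssim\ \inf_P\CR^{\mathrm{cl}}(P)\ \lesssim_C\ \Big(\frac{\eta^2\log(1/\eta)}{n}\Big)^{1/4}.
\]
\end{theorem}

The condition $b\ge d$ holds as $N\to\infty$ with $\eta$ fixed. For fixed $C$ and $\eta\le n^{-1/2}$, the two bounds match up to $\log^{1/4}(1/\eta)$. If also $n\ge d$, then untargeted, class-targeted and unrestricted attacks cost, up to logarithms,
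\[
\Big(\frac{\eta^2}{n}\Big)^{1/2},\qquad\Big(\frac{\eta^2}{n}\Big)^{1/4}\qquad\text{and}\qquad\Big(\frac{\eta^2d}{n}\Big)^{1/4},
\]
respectively. The first rate is from \cite{qiao,jain}. The factor $d^{1/4}$ is the price of not knowing the target.

\subsection{Proof of Theorem~\ref{thm:class}}

The defense estimates the class-wise losses from a resilient set of agents~\cite{steinhardt}. It then minimizes a randomly reweighted sum of them, as in the perturbed leader method~\cite{kalai}.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
For the lower bound, run the proof of Proposition~\ref{prop:low1} with the single input $x_1$, that is, with $d$ replaced by $1$. The attack then depends on the test point only through its label.

\textbf{Estimation of class-wise losses.}
Let $v(\theta)\in\mathbb{R}^C$ have entries $\mathbb{P}(y=c,\ \theta(x)\ne c)$. Let $v^J(\theta)$ be its empirical version on the clean data of $J\subset[N]$, and let $\bar v:=v^{[N]}$. Define $|v-v'|:=\sup_\theta\|v(\theta)-v'(\theta)\|_1$ and
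\[
\sigma:=|\bar v-v|,\qquad\Delta:=\max_{|J|\ge N-2b}|v^J-\bar v|,\qquad\zeta:=\Big(\frac{\eta^2\log(1/\eta)}{n}\Big)^{1/4}\le1.
\]
By \ref{f:vc}, $\E\sigma\lesssim_C\sqrt{d/(Nn)}\le\sqrt{\eta/n}\le\zeta$.

For $|I|\le2b$, the variable $Y_I:=\big|\sum_{i\in I}(v^{\{i\}}-v)\big|$ has mean $\lesssim_C\sqrt{bd/n}$. It depends on at most $2bn$ samples, with differences bounded by $2/n$. There are at most $(eN/(2b))^{2b}$ such sets, so \ref{f:max} and $d\le b$ give $\E\max_IY_I\lesssim_Cb\sqrt{\log(1/\eta)/n}$. Since $v^J-\bar v=|J|^{-1}\sum_{i\notin J}(\bar v-v^{\{i\}})$, we have $\Delta\le\frac2N(2b\sigma+\max_IY_I)$. Hence $\E\Delta\lesssim_C\zeta^2$.

Let $\tilde v^J$ be computed from the attacked data. Among the sets $J$ of size $N-b$, choose $\widehat J$ to minimize
\[
\max\big\{|\tilde v^{J'}-\tilde v^J|:J'\subset J,\ |J'|\ge N-2b\big\},
\]
and put $\hat v:=\tilde v^{\widehat J}$. A set $J_0$ of $N-b$ benign agents achieves a value of at most $2\Delta$. Taking $J'=\widehat J\cap J_0$ shows that $|\hat v-\bar v|\le3\Delta$ under every attack.

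\textbf{Random class weights.}
Draw $\lambda$ uniformly from $[1,1+\zeta]^C$ and predict with a minimizer $\hat\theta_\lambda$ of $\langle\lambda,\hat v(\theta)\rangle$. Let $\hat\phi(\lambda)$ be the minimal value. Define $\bar\theta_\lambda$ and $\bar\phi$ in the same way from $\bar v$. Then $\sup_\lambda|\hat\phi(\lambda)-\bar\phi(\lambda)|\le6\Delta$.

The function $\hat\phi$ is a minimum of finitely many linear functions, and $\nabla\hat\phi(\lambda)=\hat v(\hat\theta_\lambda)$ almost everywhere. Integrating in $\lambda_c$ gives
\[
\E_\lambda\hat v_c(\hat\theta_\lambda)=\frac1\zeta\,\E_\lambda\Big[\hat\phi\big|_{\lambda_c=1+\zeta}-\hat\phi\big|_{\lambda_c=1}\Big],
\]
and likewise for $\bar\phi$. Under every attack, the loss on class $c$ therefore satisfies
\[
\E_\lambda v_c(\hat\theta_\lambda)\le\E_\lambda\bar v_c(\bar\theta_\lambda)+12\Delta/\zeta+3\Delta+\sigma.
\]
The right side does not depend on the attack. Moreover,
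\[
\sum_c\bar v_c(\bar\theta_\lambda)\le\bar\phi(\lambda)\le(1+\zeta)\min_\theta\|\bar v(\theta)\|_1\le\uL+\sigma+\zeta.
\]
Summing over $c$ and taking expectations gives $\CR^{\mathrm{cl}}(P)\lesssim_C\zeta$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined, up to one logarithmic factor, the minimax excess risk of decentralized clustered federated learning under targeted attacks. A single criterion, which measures the influence of small coalitions on the prediction at hand, suffices for all such attacks. Its guarantee necessarily depends on the dimension of the model class, while a defense specialized to label flipping can avoid this dependence.

Several questions remain. The logarithmic gap is open, as are the cases of very small clusters and of agents whose distributions differ within a cluster. The class-targeted rate is not settled for several clusters or for $\eta>n^{-1/2}$. Finally, the optimal protocol samples from a Gibbs distribution and searches over coalitions. It would be valuable to know for which model classes an efficient method, for instance an interacting particle system, attains the same rate.

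\begin{thebibliography}{99}
\bibitem{bendavid} S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M.~Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. \emph{J. Comput. System Sci.}, 50, 1995.
\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cao} X.~Cao, J.~Jia, and N.~Z.~Gong. Provably secure federated learning against malicious clients. In \emph{AAAI}, 2021.
\bibitem{fedcbo} J.~A.~Carrillo, N.~Garc\'ia Trillos, S.~Li, and Y.~Zhu. FedCBO: Reaching group consensus in clustered federated learning through consensus-based optimization. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{chao} Y.~Chao, X.~Sun, K.~Riedl, M.~Khadiv, and J.~Etesami. Convergence of consensus-based particle methods for nonconvex bi-level optimization. arXiv:2605.19667, 2026.
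\bibitem{chornomaz} B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.
\bibitem{dagan} Y.~Dagan and V.~Feldman. PAC learning with stable and private predictions. In \emph{COLT}, 2020.
\bibitem{gao} J.~Gao, A.~Karbasi, and M.~Mahmoody. Learning and certification under instance-targeted poisoning. In \emph{UAI}, 2021.
\bibitem{source} N.~Garc\'ia Trillos, A.~K.~Akash, S.~Li, K.~Riedl, and Y.~Zhu. Defending against diverse attacks in federated learning through consensus-based bi-level optimization. \emph{Philos. Trans. Roy. Soc. A}, 383(2298):20240235, 2025. arXiv:2412.02535.
\bibitem{cb2o} N.~Garc\'ia Trillos, S.~Li, K.~Riedl, and Y.~Zhu. CB\textsuperscript{2}O: Consensus-based bi-level optimization. arXiv:2411.13394, 2024.
\bibitem{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang. User-level differential privacy with few examples per user. In \emph{NeurIPS}, 2023.
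\bibitem{ghosh} A.~Ghosh, J.~Chung, D.~Yin, and K.~Ramchandran. An efficient framework for clustered federated learning. In \emph{NeurIPS}, 2020.
\bibitem{lepski} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39, 2011.
\bibitem{hanneke} S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. In \emph{NeurIPS}, 2022.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{jagielski} M.~Jagielski, G.~Severi, N.~Pousette Harger, and A.~Oprea. Subpopulation data poisoning attacks. In \emph{ACM CCS}, 2021.
\bibitem{jain} A.~Jain and A.~Orlitsky. A general method for robust learning from batches. In \emph{NeurIPS}, 2020.
\bibitem{kalai} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.
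\bibitem{keevash} P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer. Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568, 2019.
\bibitem{keller} N.~Keller, N.~Lifshitz, and O.~Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.
\bibitem{konstantinov} N.~Konstantinov, E.~Frantar, D.~Alistarh, and C.~H.~Lampert. On the sample complexity of adversarial multi-source PAC learning. In \emph{ICML}, 2020.
\bibitem{levine} A.~Levine and S.~Feizi. Deep partition aggregation: Provable defense against general poisoning attacks. In \emph{ICLR}, 2021.
\bibitem{mansour} Y.~Mansour, M.~Mohri, J.~Ro, and A.~T.~Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
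\bibitem{mcsherry} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{qiao} M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. In \emph{ITCS}, 2018.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{soloff} J.~A.~Soloff, R.~F.~Barber, and R.~Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{steinhardt} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.
\bibitem{tolpegin} V.~Tolpegin, S.~Truex, M.~E.~Gursoy, and L.~Liu. Data poisoning attacks against federated learning systems. In \emph{ESORICS}, 2020.
\bibitem{wang} H.~Wang et al. Attack of the tails: Yes, you really can backdoor federated learning. In \emph{NeurIPS}, 2020.
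\bibitem{xie} C.~Xie et al. Unraveling the connections between privacy and certified robustness in federated learning against poisoning attacks. arXiv:2209.04030, 2022.
\bibitem{yin} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{ICML}, 2018.
\end{thebibliography}

\end{document}
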